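# The Stability Radius of Spectral Top-Down Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Top-Down Recovery (STDR) infers a latent tree by recursively splitting its terminal nodes according to the signs of a Fiedler vector. The split is known to be correct for exact similarities. For estimated similarities, the available guarantee assumes a molecular clock and loses a factor $m^2$, where $m$ is the number of terminal nodes. Here we determine, for every binary tree, how much noise the split tolerates. We define an explicit margin $\omega$ and prove that the largest tolerable error in the log-similarities lies between $\omega/6$ and $\omega$. This gives finite sample guarantees with no clock, no balance condition and no factor $m^2$. The margin is positive for almost all edge lengths, and when it vanishes the sign rule can be statistically inconsistent. For the binary symmetric tree with edge similarity $\delta<1/2$ and two states, we reduce the sample bound from $m^{4\log_2(1/\delta)+2}$ to $m^{4\log_2(1/\delta)-2}$, which is optimal among all methods up to a logarithmic factor.

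## 1 Introduction

In a latent tree model, random variables are observed only at the terminal nodes of an unknown tree. The standard example is phylogenetics, where the observations are sequences of present-day species and the tree is their evolutionary history. A basic question about any recovery method is how many samples $n$ it needs for a tree with $m$ terminal nodes.

For distance-based methods the answer is well understood. Neighbor joining (NJ) succeeds if all distances are accurate to within half the shortest edge [3]. This tolerance does not depend on $m$, and it gives a sample bound exponential in the diameter of the tree. The dyadic closure method replaces the diameter by the depth [8]. When edges are shorter than the Kesten–Stigum threshold, bottom-up methods that estimate ancestral states need only $O(\log m)$ or $O(\log^2 m)$ samples, under various further assumptions [6, 16, 18]. For longer edges, polynomially many samples can be necessary [15].

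Spectral methods use a matrix of pairwise similarities, either bottom-up [12] or top-down. The STDR algorithm of Aizenbud et al. [1] splits the terminal nodes by the signs of the Fiedler vector of the similarity graph. Building on [11, 20], they prove that with exact similarities the two parts are clans [1, Theorem 4.2]. The finite sample version [1, Theorem 5.1] assumes a molecular clock. It requires $n$ of order at least

$$\eta\,\ell^2m^2e^{2r}\log m, \tag{1}$$

where $\eta$ measures imbalance, $\ell$ is the alphabet size and $r$ is the diameter. The recent extension to species trees [17] also assumes an ultrametric tree for its finite sample guarantee. Entrywise analyses of Fiedler vectors in block models [4, 7, 14] rely on constant similarities between blocks and on independent noise. Neither holds for a general latent tree.

**Contributions and outline.** In Section 3 we define the margin $\omega$ of a tree. Our main result, Theorem 4.1, states that the Fiedler partition is unchanged by any perturbation of the log-similarities smaller than $\omega/6$, and that this fails for every tolerance above $\omega$. It holds for every topology and all edge parameters. Its proof uses neither an eigengap nor a bound on the entries of the Fiedler vector. Section 4 also treats the merging step.

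In Section 5 we prove the following for the Jukes–Cantor model.

1. On any tree with $\omega>0$, the partitioning step needs $O(\ell^2\min(\omega,1)^{-2}e^{2r/(\ell-1)}\log m)$ samples. Under a clock, $\omega$ is bounded below regardless of size and balance.
2. Whatever the diameter, a number of samples polynomial in $m/\min(\omega,1)$ suffices. After a random diagonal rescaling, polynomially many in $m$ suffice on every tree.
3. There are trees with $\omega=0$ on which STDR fails with probability bounded away from zero as $n\to\infty$.
4. With an unbiased similarity estimate, the Fiedler vector succeeds even when most individual similarities are dominated by noise. On symmetric trees beyond the Kesten–Stigum threshold, the resulting bound is polynomially smaller than the best published bound we know for any method.

## 2 Problem setup

Let $\mathcal T$ be an unrooted binary tree with terminal nodes $1,\dots,m$, where $m\ge3$. It carries a Markov random field with $\ell$ states, and we observe $n$ independent samples at the terminal nodes. As in [1, 12], the similarity of two nodes is

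$$S(x,y)=\sqrt{\det P(x|y)\,\det P(y|x)},$$

where $P(x|y)$ is the transition matrix. It is multiplicative along paths, and on each edge it lies in $[\delta,\xi]\subset(0,1)$. Sections 3 and 4 use only these two properties.

The distance between $x$ and $y$ is $-\log S(x,y)$, and $r$ is the largest distance between terminal nodes. Removing an edge divides the terminal nodes into two *clans*. Removing a non-terminal node divides them into three *branches*.

The tree obeys a *molecular clock* if it can be rooted inside an edge so that all terminal nodes are equidistant from the root. In that case $\eta$ is the largest ratio between the numbers of terminal nodes in two sibling subtrees.

For a symmetric matrix $W$, the Laplacian $L_W$ is defined by $y^TL_Wy=\sum_{i<j}W_{ij}(y_i-y_j)^2$. We write $L=L_S$, list eigenvalues in increasing order, and denote by $M[A]$ the principal submatrix of $M$ on $A$. A Fiedler vector of $W$ is an eigenvector for $\lambda_2(L_W)$.

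**Definition 1 (accuracy).** A symmetric matrix $W$ is *$\varepsilon$-accurate* if $e^{-\varepsilon}S_{ij}<W_{ij}<e^{\varepsilon}S_{ij}$ for all $i\ne j$.

**Definition 2 (Fiedler partition).** The matrix $W$ *yields* the partition $\{A,B\}$ if $\lambda_2(L_W)$ is simple and has an eigenvector that is positive on $A$ and negative on $B$.

STDR splits the terminal nodes into $C_1,C_2$ by the signs of the Fiedler vector. It recovers their trees $\mathcal T_1,\mathcal T_2$ recursively, and passes sets of size at most $\tau\ge2$ to a subroutine. To merge, it computes the leading left singular vector $u$ of $S(C_1,C_2)$. An edge $e$ that splits $\mathcal T_1$ into $A,B$ receives the score

$$d(e)=\min_\beta\frac{\|S(A,B)-\beta u_Au_B^T\|_F}{\|S(A,B)\|_F}. \tag{2}$$

The edges of $\mathcal T_2$ are scored in the same way, and the trees are joined at their edges of smallest score. With exact similarities, $d(e)=0$ precisely at the correct edge [1, Lemma 3.3].

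## 3 The margin of a tree

For a non-terminal node $h$, let $a_h=(S(h,i))_{i\le m}$. For a set $A$ of terminal nodes, define

$$\mu(h,A)=\lambda_1\big((L+a_ha_h^T)[A]\big).$$

Write $a=a_h$, $g=\sum_ia_i$ and $J_{ij}=S_{ij}-a_ia_j$. By multiplicativity $J_{ij}\ge0$, with equality when $i$ and $j$ lie in different branches at $h$. The Laplacian of $aa^T$ is $g\operatorname{diag}(a)-aa^T$, so

$$L+aa^T=L_J+g\operatorname{diag}(a). \tag{3}$$

This matrix is positive definite and block diagonal, with one block for each branch.

**Definition 3 (margin).** Let $h$ be a non-terminal endpoint of an edge $e$. Let $A_{e,h}$ be the clan on the same side of $e$ as $h$, and $B_{e,h}$ the other clan. The margin of $\mathcal T$ is

$$\omega=\max_e\ \min_h\ \log\frac{\mu(h,A_{e,h})}{\mu(h,B_{e,h})},$$

where the minimum is over the non-terminal endpoints of $e$.

Comparing the extreme eigenvalues of branches is the method by which Kirkland, Neumann and Shader [13] locate the sign change of the Fiedler vector of a weighted tree. The margin is a quantitative version of that comparison for the similarity graph. The following lemma is proven in Appendix A.

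**Lemma 3.1.**

(a) We have $\omega\ge0$. At some non-terminal node $h$, the branches $B_1,B_2,B_3$ satisfy $e^{\omega}\mu(h,B_1)=\mu(h,B_2)\le\mu(h,B_3)$.

(b) Under a molecular clock, $\omega\ge2\kappa$, where $\kappa$ is the distance from the root to its nearest non-terminal child.

(c) Lengthen the terminal edges of any tree by independent amounts, uniform on $[0,\sigma]$. Then the new margin satisfies $\Pr(\omega\le z)\le6m^2z/\sigma$.

## 4 Correct tree recovery from inexact similarities

The results of this section are deterministic, so they apply to any model of evolution and any estimate of $S$.

### 4.1 Stability of the partition step

**Theorem 4.1.** Let $\mathcal T$ be a binary tree with margin $\omega$.

(i) If $\omega>0$, every $(\omega/6)$-accurate matrix yields the same partition, namely the two clans of the edge that attains the maximum in Definition 3.

(ii) For every $\varepsilon>\omega$, there are two $\varepsilon$-accurate matrices that yield different partitions. If the branch $B_3$ of Lemma 3.1(a) has at least two elements, some $\varepsilon$-accurate matrix yields a partition that is not a pair of clans.

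The proof of (i) has two parts. Lemma 4.2 gives a certificate for the sign pattern of a Fiedler vector, and Lemma 4.3 constructs the certificate. We use the interlacing inequalities $\lambda_k(M)\le\lambda_k(M+bb^T)\le\lambda_{k+1}(M)$.

**Lemma 4.2.** Let $W$ have positive off-diagonal entries, and let $\{A,B\}$ be a partition. Suppose that a positive vector $b$ satisfies $b_ib_j\le W_{ij}$ for distinct $i,j$ on the same side, and $b_ib_j>W_{ij}$ for $i,j$ on opposite sides. Then the smallest eigenvalue of $N=L_W+bb^T$ is simple, with an eigenvector $y$ that is positive on $A$ and negative on $B$.

If $b^Ty=0$, then $y$ is the Fiedler vector and $W$ yields $\{A,B\}$. This is always the case when $b$ is constant.

*Proof.* Changing the signs of the rows and columns in $B$ turns $N$ into an irreducible matrix with nonpositive off-diagonal entries. The first claim follows from the Perron–Frobenius theorem.

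Let $\nu=\lambda_1(N)$. If $b^Ty=0$, then $L_Wy=\nu y$. Since $y$ is not constant, $\nu\ge\lambda_2(L_W)$. Interlacing gives $\lambda_2(L_W)\ge\nu$ and $\lambda_3(L_W)\ge\lambda_2(N)>\nu$.

If $b$ is constant, $\mathbf 1$ is an eigenvector of $N$ that is not proportional to $y$. Since $\nu$ is simple, the two are orthogonal. ∎

In particular, $W$ yields $\{A,B\}$ whenever every weight within a side exceeds every weight across. A constant shift of the weights and the Perron–Frobenius theorem are also used in spectral seriation [2]. Without a clock, a constant $b$ no longer suffices.

**Lemma 4.3.** Let $A,B$ be the clans of an edge that attains $\omega$. Let $W$ be $\varepsilon$-accurate, where $0<\varepsilon\le\omega/6$. There is a positive vector $b$ such that

$$b_ib_j=e^{\varepsilon}S_{ij}\ \text{ on opposite sides},\qquad b_ib_j\le e^{-\varepsilon}S_{ij}\ \text{ for distinct } i,j \text{ on the same side}, \tag{4}$$

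and such that the vector $y$ of Lemma 4.2 satisfies $b^Ty=0$.

*Proof.* Let the edge have length $\Lambda$ and endpoints $h,h'$ on the sides of $A,B$ respectively. We may assume that $h$ is non-terminal. We move a point along the edge and apply the intermediate value theorem.

*Step 1: a family of vectors satisfying (4).* Define

$$b_i(s)=\begin{cases}e^{\varepsilon/2-s}S(h,i)&i\in A,\\ e^{\varepsilon/2+s}S(h,i)&i\in B.\end{cases}$$

The equality in (4) holds for all $s$. Since $S(h,i)S(h,j)\le S_{ij}$, the inequality holds within $A$ for $s\ge\varepsilon$. By symmetry it holds within $B$ for $s\le\Lambda-\varepsilon$.

If $h'$ is terminal, there is no condition within $B$, and we set $I=[\varepsilon,\infty)$. Otherwise we set $I=[\varepsilon,\Lambda-\varepsilon]$, which is nonempty for the following reason. We have $a_h=e^\Lambda a_{h'}$ on $A$ and $a_{h'}=e^\Lambda a_h$ on $B$. Since $L\succeq0$,

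$$e^{2\omega}\le\frac{\mu(h,A)}{\mu(h',A)}\cdot\frac{\mu(h',B)}{\mu(h,B)}\le e^{4\Lambda}.$$

Hence $\Lambda\ge\omega/2\ge3\varepsilon$.

For $s\in I$, Lemma 4.2 applies to $N=L_W+b(s)b(s)^T$. Its lowest unit eigenvector $y(s)$, taken positive on $A$, is continuous in $s$.

*Step 2: a criterion for the sign of $b^Ty$.* We claim that

$$\lambda_1(N[A])\ge e^{2\varepsilon}\lambda_1(N[B])\quad\Longrightarrow\quad b^Ty<0. \tag{5}$$

Let $F_A=\sum_{i\in A}b_i|y_i|$ and define $F_B$ likewise, so that $b^Ty=F_A-F_B$. For $i\in A$ and $j\in B$, accuracy and (4) give $0<N_{ij}<(1-e^{-2\varepsilon})b_ib_j$. Multiply the rows of $Ny=\nu y$ that belong to $A$ by $y_A^T$. This gives

$$y_A^TN[A]y_A-\nu\|y_A\|^2=\sum_{i\in A,\,j\in B}N_{ij}|y_i||y_j|<(1-e^{-2\varepsilon})F_AF_B.$$

Under the hypothesis of (5), $\nu\le\lambda_1(N[B])\le e^{-2\varepsilon}\lambda_1(N[A])$. The left side is therefore at least $(1-e^{-2\varepsilon})y_A^TN[A]y_A$. Since $L_W\succeq0$, this is at least $(1-e^{-2\varepsilon})F_A^2$. Thus $F_A<F_B$, proving (5). Exchanging $A$ and $B$ gives the corresponding criterion for $b^Ty>0$.

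*Step 3: the two ends of $I$.* Accuracy implies $e^{-\varepsilon}L\preceq L_W\preceq e^{\varepsilon}L$. At $s=\varepsilon$ we therefore have

$$N[A]\succeq e^{-\varepsilon}(L+a_ha_h^T)[A],\qquad N[B]\preceq e^{3\varepsilon}(L+a_ha_h^T)[B].$$

It follows that $\lambda_1(N[A])/\lambda_1(N[B])\ge e^{\omega-4\varepsilon}\ge e^{2\varepsilon}$, so $b^Ty<0$.

If $h'$ is non-terminal, the same argument at $h'$ gives $b^Ty>0$ at $s=\Lambda-\varepsilon$. If $h'$ is terminal, the scalar $N[B]$ tends to infinity with $s$ while $N[A]$ stays bounded, so $b^Ty>0$ for large $s$. In both cases $b^Ty$ vanishes somewhere in $I$. ∎

*Proof of Theorem 4.1.* Part (i) follows from Lemmas 4.2 and 4.3.

For (ii), take $h$ and $B_1,B_2,B_3$ from Lemma 3.1(a), and use the notation of (3). We first create a tie between $B_1$ and $B_2$. Let $c_i=e^\omega$ on $B_1$ and $c_i=1$ elsewhere. Set

$$a_i'=c_ia_i,\qquad k=\frac1g\sum_ia_i',\qquad W_{ij}=kc_iJ_{ij}+a_i'a_j'.$$

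The matrix $W$ is symmetric because $J$ vanishes between branches. Since $1\le k\le e^\omega$, we have $S_{ij}\le W_{ij}\le e^{2\omega}S_{ij}$. Hence $e^{-\omega}W$ and all symmetric matrices near it are $\varepsilon$-accurate. As in (3),

$$L_W+a'a'^T=k\operatorname{diag}(c)\,(L+aa^T).$$

The smallest eigenvalue $\nu>0$ of this matrix is attained in both blocks $B_1$ and $B_2$. It thus has a unit eigenvector $y$ that vanishes on $B_3$ and is orthogonal to $a'$. Then $L_Wy=\nu y$, and $\nu=\lambda_2(L_W)$ by interlacing. As $y\perp\mathbf 1$, it takes both signs outside $B_3$.

Subtracting a small multiple of $yy^T$ from $L_W$ makes the second eigenvalue simple, with eigenvector $y$. Conjugating by a small rotation that fixes $\mathbf 1$ then replaces $y$ by any nearby unit vector orthogonal to $\mathbf 1$. Both operations preserve symmetry and zero row sums, so the result is the Laplacian of a matrix near $W$.

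We can therefore prescribe any signs on $B_3$ while keeping a fixed sign pattern outside it. The all-positive and all-negative choices give different partitions. A mixed choice divides both $B_3$ and its complement, which no pair of clans does. ∎

**Remark 4.4.** By (i), a positive margin implies that $\lambda_2(L)$ is simple and that its eigenvector has no zero entry. Conversely, these two properties make the partition locally constant, so $\omega>0$ by (ii).

### 4.2 Stability of the full algorithm

Consider the run of STDR on the exact matrix $S$. Let $\omega_*$ be the smallest margin among the trees that it partitions. Let $d_*\in(0,1]$ be the smallest score of an incorrect edge in any merge, with $d_*=1$ if there is no such edge.

**Theorem 4.5.** Let $W$ be $\varepsilon$-accurate, where $0<\varepsilon\le\min(\omega_*,d_*)/6$. If the subroutine is correct on the sets it receives, STDR applied to $W$ returns $\mathcal T$. Under a molecular clock in which every edge of the rooted tree has similarity at most $\xi$,

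$$\min(\omega_*,d_*)\ge\frac{1-\xi^2}{4\eta}. \tag{6}$$

*Proof.* Submatrices of $W$ are $\varepsilon$-accurate. By Theorem 4.1 and induction, all partitions agree with those of the exact run.

The score (2) is the sine of the angle between the lines spanned by $S(A,B)$ and $u_Au_B^T$. This sine is a metric on lines. Multiplying the entries of a vector by factors in $[e^{-t},e^t]$ moves its line by at most $\tanh t$, because after division by $\cosh t$ the factors lie within $\tanh t$ of one.

The leading right singular vector $\hat w$ of the positive matrix $W(C_1,C_2)$ is positive, and the left one is $\hat u\propto W(C_1,C_2)\hat w$. Since $S(C_1,C_2)$ has rank one, $\hat u_i/u_i\in[e^{-\varepsilon},e^{\varepsilon}]$ up to a common scalar. Each score thus changes by at most $\tanh\varepsilon+\tanh2\varepsilon<d_*/2$, and the correct edge is selected. Inequality (6) is proven in Appendix A. ∎

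The margin condition can be avoided by first applying the classical Farris transform [10].

**Proposition 4.6.** Fix a terminal node $o$, and set $W'_{ij}=W_{ij}/(W_{io}W_{jo})$ for $i,j\ne o$. If $W$ is $\frac13\log(1/\xi)$-accurate, recursive Fiedler partitioning of $W'$ down to single nodes returns $\mathcal T$, rooted at $o$.

*Proof.* For exact similarities, $W'_{ij}=S(o,h_{ij})^{-2}$, where $h_{ij}$ is the last common ancestor of $i$ and $j$. In each rooted subtree, the weights within its two child subtrees thus exceed the weights across by a factor of at least $\xi^{-2}$. The noise multiplies each weight by a factor in $(\xi,1/\xi)$, so the ordering persists. Apply Lemma 4.2 with a constant $b$. ∎

## 5 Finite sample guarantees

We now assume the Jukes–Cantor model, as in [1, Section 5]. Let $p_{ij}$ be the fraction of samples in which $i$ and $j$ agree, and define

$$\Theta_{ij}=S_{ij}^{1/(\ell-1)},\qquad \hat\Theta_{ij}=\frac{\ell p_{ij}-1}{\ell-1},\qquad \hat S_{ij}=\max(\hat\Theta_{ij},0)^{\ell-1}.$$

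Then $\mathbb E\hat\Theta=\Theta$, and Hoeffding's inequality gives

$$\Pr\Big(\max_{i,j}|\hat\Theta_{ij}-\Theta_{ij}|\ge\frac{z}{\ell-1}\Big)\le m^2e^{-2nz^2/\ell^2}. \tag{7}$$

Throughout, $\alpha\in(0,1/2)$ is the allowed probability of failure.

### 5.1 Guarantees for the partitioning step

**Theorem 5.1.** Let $\mathcal T$ be any binary tree and $t=\min(\omega/6,1)$. There is a constant $C$, depending only on $\delta$, such that each of the following gives two clans with probability at least $1-\alpha$.

(a) The Fiedler partition of $\hat S$, if $\omega>0$ and $n\ge2\ell^2t^{-2}e^{2r/(\ell-1)}\log(m^2/\alpha)$.

(b) The Fiedler partition of $\hat S$, if $\omega>0$ and $n\ge\ell^2(m/t)^C\log(1/\alpha)$.

(c) The Fiedler partition of $(e^{-s_i-s_j}\hat S_{ij})$, with $s_i$ independent and uniform on $[0,1]$, if $n\ge\ell^2(m/\alpha)^C$. No condition on $\omega$ is needed.

Parts (b) and (c) use two lemmas, proven in Appendix B. Let $v$ be the unit Fiedler vector of $S$, let $\lambda_k=\lambda_k(L)$, and let $R$ be the pseudoinverse of $L$. Put

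$$\rho=1-\lambda_2/\lambda_3,\qquad v_{\min}=\min_i|v_i|,\qquad R_*=\max_iR_{ii}.$$

**Lemma 5.2.** Suppose that $\omega>0$. A symmetric matrix $W$, possibly with negative entries, yields the same partition as $S$ if

$$\|R^{1/2}(L_W-L)R^{1/2}\|\le\zeta:=\frac{\rho\,v_{\min}}{4\sqrt{\lambda_2R_*}}.$$

**Lemma 5.3.** Suppose that $\omega>0$, and let $q=t\lambda_2/(6m^2)$. Then

$$v_{\min}\ge q/\sqrt m,\qquad\rho\ge tq^2/3,\qquad\lambda_2\ge\delta^{2\log_2m+1}/m^2.$$

*Proof of Theorem 5.1.* (a) Apply (7) with $z=te^{-r/(\ell-1)}/2$. With probability at least $1-\alpha$, every ratio $\hat\Theta_{ij}/\Theta_{ij}$ lies in $(1-x/2,1+x/2)$, where $x=t/(\ell-1)\le1$. This interval is contained in $(e^{-x},e^x)$. Hence $\hat S$ is $t$-accurate and Theorem 4.1 applies.

(b) Outside the event in (7), all entries of $\hat S-S$ are at most $z$ in absolute value. Then $\|L_{\hat S}-L\|\le mz$. Since $\lambda_2R_*\le1$, Lemmas 5.2 and 5.3 show that $z=\lambda_2tq^3/(12m^{3/2})$ suffices. This value is at least $(t/m)^{C'}$ for some $C'=C'(\delta)$.

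(c) Rescaling $S$ amounts to lengthening the terminal edges by $s_i$. Edge similarities remain at least $\delta/e$, and the entrywise errors do not grow. By Lemma 3.1(c), the new margin exceeds $\alpha/(12m^2)$ with probability at least $1-\alpha/2$. Now apply the argument for (b) with failure probability $\alpha/2$. ∎

**Remark 5.4.** The proof of (a) shows that $\hat S$ is $t$-accurate for any prescribed $t\le1$. By Theorem 4.5, the bound in (a) with $t=\min(\omega_*,d_*)/6$ therefore covers all partitioning and merging steps together. Under the clock assumption of that theorem, the unmodified algorithm needs

$$n=O\Big(\frac{\ell^2\eta^2}{(1-\xi^2)^2}\,e^{2r/(\ell-1)}\log\frac m\alpha\Big)$$

samples. Parts (b) and (c) concern one partitioning step. We do not claim them for the whole recursion, since subtrees may contain longer edges.

### 5.2 Inconsistency when the margin vanishes

Correctness for the exact matrix $S$ does not imply correctness as $n\to\infty$.

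**Theorem 5.5.** Suppose that $\lambda_2$ is simple and that $v$ vanishes on a clan $C$ with $|C|\ge2$. Then the probability that the Fiedler partition of $\hat S$ is not a pair of clans has a positive lower limit as $n\to\infty$. In particular, STDR with $\tau<m$ is not statistically consistent on $\mathcal T$.

For example, take the tree with clans $\{1,2\}$ and $\{3,4\}$. Give the terminal edges of $1$ and $2$ similarity $0.5$, and the other three edges similarity $0.9$. The eigenvalues of $L$ are $0,\ 1.31,\ 1.62,\ 2.43$, and $v\propto(1,-1,0,0)$.

*Proof.* Under the uniform distribution on all $\ell^m$ patterns, the centered indicators of pairwise agreement are nonzero and orthogonal. Hence no nontrivial linear combination of the indicators is constant. Every pattern has positive probability in our model, so their covariance matrix is nonsingular. By the central limit theorem and the delta method, $\sqrt n(\hat S_{ij}-S_{ij})_{i<j}$ has a nondegenerate centered Gaussian limit.

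Near $S$, the Fiedler vector is a smooth function of the weights. Its differential maps onto $\{\mathbf 1,v\}^\perp$, as we see by conjugating $L$ with rotations that fix $\mathbf 1$.

Fix distinct $i,j\in C$. Since $v$ takes both signs outside $C$, no nonzero combination of $\mathbf 1$ and $v$ is supported on $\{i,j\}$. The coordinates $i$ and $j$ are thus linearly independent on $\{\mathbf 1,v\}^\perp$. It follows that $\sqrt n(\hat v_i,\hat v_j)$ has a nondegenerate centered Gaussian limit.

The probability that $\hat v_i\hat v_j<0$ therefore tends to a positive constant. With probability tending to one, $\hat v$ also takes both signs outside $C$. When both events occur, the partition is not a pair of clans, yet it is an edge of the tree returned by STDR. ∎

### 5.3 A guarantee that averages the noise

Theorem 5.1(a) requires every similarity to be accurate. We now drop that requirement by using the unbiased matrix $\hat\Theta$. For $\ell=2$, this only omits the truncation at zero in $\hat S$. The matrix $\Theta$ is itself a multiplicative similarity on $\mathcal T$, and in this subsection $L,\omega,\lambda_2,\rho,v_{\min},R,R_*$ refer to it.

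**Theorem 5.6.** Suppose that $\omega>0$, and let $K=36\|\Theta\|/(1-\xi^{2/(\ell-1)})$. With probability at least $1-\alpha$, the matrix $\hat\Theta$ yields the same two clans as $\Theta$, provided that

$$n\ge\frac{192K^2\,mR_*^2}{\rho^2v_{\min}^2}\log\frac{2m}{\alpha}.$$

*Proof.* We verify the condition of Lemma 5.2. As in spectral sparsification [19], we normalize by $R^{1/2}$ before applying matrix concentration.

*Step 1: a fourth moment bound.* Represent the states by the unit vertices of a regular simplex centered at zero. Let $X_x$ be the vector at node $x$ in one sample. Then $\hat\Theta_{ij}$ is the sample mean of $\langle X_i,X_j\rangle$.

Root the tree at any node. For a node $x$ with parent $x'$, let $\theta_x=S(x,x')^{1/(\ell-1)}$ and $\Delta_x=X_x-\theta_xX_{x'}$. At the root let $\Delta_x=X_x$. Ordered with parents first, these are martingale differences, with $\|\Delta_x\|\le2$ and $\mathbb E\|\Delta_x\|^2\ge1-\xi^{2/(\ell-1)}$.

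For $y\in\mathbb R^m$, write $Y(y)=\sum_iy_iX_i=\sum_xc_x\Delta_x$, with deterministic coefficients $c_x$. By orthogonality,

$$(1-\xi^{2/(\ell-1)})\sum_xc_x^2\le\mathbb E\|Y(y)\|^2=y^T\Theta y.$$

Burkholder's inequality [5] bounds the $L^4$ norm of a Hilbert space valued martingale by three times that of its square function. Hence

$$\big(\mathbb E\|Y(y)\|^4\big)^{1/2}\le36\sum_xc_x^2\le K\|y\|^2.$$

*Step 2: the matrix variance.* Let $Z$ be the Laplacian of $(\langle X_i,X_j\rangle)_{i,j}$, so that $\mathbb EZ=L$. With $\circ$ denoting the entrywise product,

$$z^TZy=\langle Y(z\circ y),Y(\mathbf 1)\rangle-\langle Y(z),Y(y)\rangle.$$

Step 1 and Cauchy–Schwarz give

$$\mathbb E(z^TZy)^2\le2K^2\big(m\|z\circ y\|^2+\|z\|^2\|y\|^2\big).$$

Summing over the columns $z$ of $R^{1/2}$ yields $\mathbb E\,y^TZRZy\le4K^2mR_*\|y\|^2$. Thus $M=R^{1/2}(Z-L)R^{1/2}$ satisfies

$$\|\mathbb EM^2\|\le V:=4K^2mR_*/\lambda_2.$$

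*Step 3: concentration.* The weights of $Z-L$ lie in $[-2,2]$, so $\|M\|\le2m/\lambda_2$. Also $\operatorname{tr}R\ge(m-1)^2/\operatorname{tr}L$ and $\operatorname{tr}L\le m\|\Theta\|$. These give $R_*\ge1/(4\|\Theta\|)$, and hence $\|M\|\le V$.

By the matrix Bernstein inequality [21, Theorem 1.4], the mean of $n$ independent copies of $M$ has norm greater than $\zeta$ with probability at most

$$2m\exp\Big(-\frac{n\zeta^2}{2V+2V\zeta/3}\Big).$$

The value of $\zeta$ in Lemma 5.2 is at most one, so $n\ge3V\zeta^{-2}\log(2m/\alpha)$ suffices. This is the stated bound. ∎

### 5.4 Comparison of sample complexity

Under a clock with $\kappa$ bounded below, Theorem 5.1(a) improves on (1) by a factor of order $\eta m^2e^{2r(\ell-2)/(\ell-1)}$.

For a comparison with other methods we use the benchmark of [1, Section 5.3]. This is the binary symmetric tree with $m=2^H$ terminal nodes and similarity $\delta$ on every edge of the rooted tree. Write $\theta=\delta^{1/(\ell-1)}=2^{-\gamma}$. The Kesten–Stigum threshold is $\gamma=1/2$.

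**Corollary 5.7.** Recursive Fiedler partitioning recovers the binary symmetric tree with probability at least $1-\alpha$ from $O(\Psi\log(m/\alpha))$ samples, where

$$\Psi=\begin{cases}m^{4\gamma}&\gamma\le1/2,\\ m^2&1/2<\gamma<1,\\ m^2\log^2m&\gamma=1,\\ m^{4\gamma-2}&\gamma>1.\end{cases}$$

The first case uses $\hat S$ and the others use $\hat\Theta$. The constant depends on $\gamma$ and $\ell$.

*Proof.* By Lemma 4.2, the exact partition of each rooted subtree separates its two children. These partitions determine the tree. Every subtree is again symmetric, so by a union bound it suffices to treat the first partition. For $\gamma\le1/2$, apply Theorem 5.1(a) and Lemma 3.1(b).

Let $\gamma>1/2$. The row sums of $\Theta$ equal $1+\sum_{k=1}^H2^{k-1}\theta^{2k}=O(1)$, so $K=O(1)$. For each of the $m/2^k$ nodes at height $k$, take the vector equal to $1$ below one child, $-1$ below the other, and zero elsewhere. It is an eigenvector of $L_\Theta$ with eigenvalue

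$$(2\theta^2)^k+\sum_{j=k+1}^H2^{j-1}\theta^{2j}.$$

Together with $\mathbf 1$ these vectors form a basis, and the eigenvalues decrease in $k$. Hence $v_{\min}^2=1/m$ and $\rho=(1-\theta^2)/(1+\theta^2)$. By symmetry,

$$mR_*=\operatorname{tr}R\le m\sum_{k=1}^H(4\theta^2)^{-k}.$$

Theorem 5.6 requires $O((mR_*)^2\log(m/\alpha))$ samples, and $(mR_*)^2=O(\Psi)$. ∎

The table lists the exponent of $m$, ignoring logarithms.

| Method | $\gamma<1/2$ | $1/2<\gamma\le1$ | $\gamma>1$ |
|---|---|---|---|
| Fiedler partitioning, bound (1) | $2+4(\ell-1)\gamma$ | $2+4(\ell-1)\gamma$ | $2+4(\ell-1)\gamma$ |
| NJ [3], dyadic closure [8] | $4\gamma$ | $4\gamma$ | $4\gamma$ |
| Ancestral estimation [6, 16, 18] | $0$ | not covered | not covered |
| Fiedler partitioning, Corollary 5.7 | $4\gamma$ | $2$ | $4\gamma-2$ |

For $\gamma<1/2$, bottom-up methods retain the best guarantee. For $\gamma>1/2$, Corollary 5.7 improves on every other entry. For $\gamma>1$ and two states it is optimal up to the logarithm, by the following lower bound. Its proof, in Appendix C, is a second moment form of Mossel's argument [15] and is included for completeness.

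**Lemma 5.8.** Let $\ell=2$ and $m\ge4$. Any method that recovers every labeled binary symmetric tree with probability at least $3/4$ needs $n\ge2(1-\theta)^4(m/4)^{4\gamma-2}$.

## Appendix A. Supplementary proofs for Sections 3 and 4

*Proof of Lemma 3.1.* (a) From each non-terminal node, draw an arrow into a branch with the smallest value of $\mu$. Follow the arrows until a terminal node is reached or an edge is traversed back. Every non-terminal endpoint of the last edge points along that edge. By (3), the value of $\mu$ on a union of two branches is the smaller of their two values. Hence $\omega\ge0$. For the second claim, take $e$ and $h$ attaining Definition 3, and let $B_1=B_{e,h}$.

(b) Let $e$ be the edge containing the root, and let $h$ be a non-terminal endpoint at distance $\kappa_h$ from the root. The vector $a_h$ equals $e^{\kappa_h-r/2}$ on $A_{e,h}$ and $e^{-\kappa_h-r/2}$ on $B_{e,h}$. On each of these sets $L_J$ has smallest eigenvalue zero. By (3), the ratio of the two values of $\mu$ is $e^{2\kappa_h}$.

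(c) Fix a node $h$ and two of its branches $A,A'$. Lengthen all terminal edges in $A$ by $x>0$. On $A$, this multiplies $J$ by $e^{-2x}$ and $a$ by $e^{-x}$. It leaves both unchanged on $A'$, and multiplies $g$ by some $k\in[e^{-x},1]$. By (3), $\mu(h,A)$ is multiplied by at most $ke^{-x}$, and $\mu(h,A')$ by at least $k$. Thus $f=\log(\mu(h,A)/\mu(h,A'))$ decreases by at least $x$.

Every point of the cube $[0,\sigma]^m$ has the form $s+x\mathbf 1_A$, where $x\ge0$ and $s$ lies on a face $\{s_i=0\}$ with $i\in A$. This parametrization has Jacobian one. For fixed $s$, the values of $x$ with $|f|\le z$ have measure at most $2z$. Hence $\Pr(|f|\le z)\le2z|A|/\sigma$. By (a), the claim follows from a union bound over the $3(m-2)$ pairs of branches. ∎

*Proof of (6).* By Lemma 4.2, the exact run splits every rooted subtree at its root. Lemma 3.1(b) gives $\omega_*\ge2\log(1/\xi)\ge1-\xi^2$.

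Let $e$ be an incorrect edge of $\mathcal T_1$, and let $B$ be the set of terminal nodes below it. Following [1, Section 5.2], let $h_0,\dots,h_p$ be the path from the root of $\mathcal T_1$ to the upper endpoint of $e$, where $p\ge1$. Let $A_i$ be the set of terminal nodes outside $B$ that leave this path at $h_i$, and put $n_i=|A_i|$.

Under the clock $u$ is constant, and $S$ takes a constant value $s_i$ on $A_i\times B$, with $s_i\le\xi^2s_{i+1}$. Therefore

$$d(e)^2=\min_\beta\frac{\sum_in_i(s_i-\beta)^2}{\sum_in_is_i^2}.$$

The definition of $\eta$ gives $1/\eta\le n_i/n_{i+1}\le\eta(1+\eta)$, so $n_in_{i+1}/(n_i+n_{i+1})^2\ge1/(8\eta^2)$. For every $\beta$,

$$\begin{aligned}n_i(s_i-\beta)^2+n_{i+1}(s_{i+1}-\beta)^2&\ge\frac{n_in_{i+1}}{n_i+n_{i+1}}(s_{i+1}-s_i)^2\\&\ge\frac{(1-\xi^2)^2}{8\eta^2}\big(n_is_i^2+n_{i+1}s_{i+1}^2\big).\end{aligned}$$

Sum over $i<p$. Each index occurs at most twice on the left and at least once on the right. Hence $d(e)^2\ge(1-\xi^2)^2/(16\eta^2)$. ∎

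## Appendix B. Auxiliary lemmas for Section 5

*Proof of Lemma 5.2.* Since $R_{ii}\ge v_i^2/\lambda_2$, we have $\zeta\le\rho/4$. The hypothesis gives $(1-\zeta)L\preceq L_W\preceq(1+\zeta)L$. Thus $\hat\lambda=\lambda_2(L_W)$ lies in $(0,(1+\zeta)\lambda_2]$.

Write an eigenvector for $\hat\lambda$ as $cv+y$, with $y\perp\mathbf 1,v$. Taking the inner product of its eigenvalue equation with $y$ gives

$$y^T(L_W-\hat\lambda I)y=-c\,y^T(L_W-L)v.$$

Since $\|y\|^2\le y^TLy/\lambda_3$, the left side is at least $(\rho-2\zeta)y^TLy\ge\rho\,y^TLy/2$. The right side is at most $|c|\zeta\sqrt{\lambda_2\,y^TLy}$. Hence

$$|y_i|\le\sqrt{R_{ii}\,y^TLy}\le\frac{2|c|\zeta\sqrt{\lambda_2R_*}}{\rho}=\frac{|c|v_{\min}}2.$$

Every such eigenvector therefore has $c\ne0$, so $\hat\lambda$ is simple. Its signs are those of $cv$. ∎

*Proof of Lemma 5.3.* Apply Lemma 4.3 with $W=S$ and $\varepsilon=t$. It gives a vector $b$ satisfying (4), with $b^Tv=0$. Write $y_i=|v_i|$, $G=\sum_ib_i$ and $F=\sum_{i\in A}b_iy_i=\sum_{i\in B}b_iy_i$.

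We first check that $b_i\le e^{t/2}$, so that $G^2\le3m^2$. This is clear from the construction unless $B=\{i\}$. In that case row $i$ of $Lv=\lambda_2v$ gives $e^{-t}b_i^2=\lambda_2-L_{ii}$. The Rayleigh quotient of the centered indicator of $i$ gives $\lambda_2\le mL_{ii}/(m-1)$. Hence $\lambda_2-L_{ii}\le L_{ii}/(m-1)\le1$.

*The entries.* Let $i$ minimize $y_i$ over $A$. By (4),

$$0\le\lambda_2y_i=\sum_{j\in A}S_{ij}(y_i-y_j)+\sum_{j\in B}S_{ij}(y_i+y_j)\le b_i\big(Gy_i-(1-e^{-t})F\big).$$

The same holds on $B$, so $v_{\min}\ge tF/(2G)$. Summing the eigenvalue equation over $A$, and using $v\perp\mathbf 1$, gives

$$\lambda_2\|v\|_\infty\le\lambda_2\sum_{i\in A}y_i=e^{-t}GF.$$

Together these give $v_{\min}\ge q\|v\|_\infty\ge q/\sqrt m$.

*The gap.* Let $N=L+bb^T$, so that $Nv=\lambda_2v$. By (4), $-N_{ij}v_iv_j\ge(t/2)v_{\min}^2S_{ij}$ for all $i\ne j$. For $x\perp v$, set $z_i=x_i/v_i$. Then

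$$\begin{aligned}x^T(N-\lambda_2I)x&=\sum_{i<j}(-N_{ij}v_iv_j)(z_i-z_j)^2\\&\ge\frac t2v_{\min}^2\lambda_2\min_c\|z-c\mathbf 1\|^2\ \ge\ \frac t2q^2\lambda_2\|x\|^2.\end{aligned}$$

By interlacing, $\lambda_3\ge\lambda_2(N)\ge(1+tq^2/2)\lambda_2$. As $tq^2\le1$, this gives $\rho\ge tq^2/3$.

*The eigenvalue.* Assign to each node a terminal node at the smallest number of edges from it. That number is at most $\log_2m$. The terminal nodes assigned to adjacent nodes either coincide or have similarity at least $w=\delta^{2\log_2m+1}$. These pairs form a connected graph on the terminal nodes.

A unit vector $x\perp\mathbf 1$ has two entries that differ by at least $m^{-1/2}$. Cauchy–Schwarz along a path between them gives $x^TLx\ge w/m^2$. ∎

## Appendix C. Proof of Lemma 5.8

Write the states as $\pm1$. For a subtree of height $k$, let $Q$ be the law of its terminal states, and let $M$ be the conditional mean of its root state given them. Given the root state $\sigma$, the terminal states have density $1+\sigma M$ with respect to $Q$. Under $Q$, the variable $M$ is symmetric.

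We recall from [9] the bound $\mathbb EM^2\le(2\theta^2)^k$, which can be checked as follows. Let $M_1,M_2$ be independent copies of the variable at height $k-1$. At height $k$,

$$\mathbb EM^2=\mathbb E\frac{\theta^2(M_1+M_2)^2}{1+\theta^2M_1M_2}.$$

Put $x=\theta^2M_1^2$ and $y=\theta^2M_2^2$. Averaging over signs turns the integrand into $(x+y-2xy)/(1-xy)\le x+y$. The bound follows by induction.

Now consider the four subtrees of height $H-2$, and let $\phi=\mathbb EM^2\le(m/4)^{1-2\gamma}$. Compare the two trees that pair them as $12|34$ and as $13|24$. With respect to $Q^{\otimes4}$, their terminal laws have densities $p,p'$ of the form $\mathbb E_\sigma\prod_{k=1}^4(1+\sigma_kM_k)$.

Each sign pattern $\sigma$ has probability at least $((1-\theta)/2)^4$, so $p\ge(1-\theta)^4$. The odd moments of $\sigma$ vanish, and $\mathbb E\sigma_1\sigma_2\sigma_3\sigma_4=\theta^4$ in both trees. Hence

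$$p-p'=(\theta^2-\theta^4)(M_1M_2+M_3M_4-M_1M_3-M_2M_4).$$

The four products are orthogonal under $Q^{\otimes4}$, each with second moment $\phi^2$. The Kullback–Leibler divergence for one sample therefore satisfies

$$\mathrm{KL}\le\int\frac{(p-p')^2}{p}\,dQ^{\otimes4}\le\frac{\phi^2}{4(1-\theta)^4}.$$

Success with probability $3/4$ on both trees requires total variation distance at least $1/2$ between the laws of the $n$ samples. Pinsker's inequality gives $n\,\mathrm{KL}\ge1/2$, which proves the lemma. ∎
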